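# Load Balancing in the $L_p$ Norm with Departures and Constant Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

*Jobs arrive at a set of $n$ servers and later depart without warning. The load of a job depends arbitrarily on the server that runs it. If no job departs, the greedy algorithm is $O(p)$-competitive in the $L_p$ norm. With departures, jobs have to be moved, and the classical bound for the maximum load is a ratio of $O(\log n)$ with $O(\log n)$ moves per job. We show that a constant amortized number of moves is enough, in every $L_p$ norm. Our deterministic algorithm stays at all times within a factor $O(\min\{p,\log n\})$ of the best assignment of the jobs then present, and makes at most one move per arrival on average. The ratio is optimal up to a constant factor among all algorithms whose moves per job are bounded by a function of $n$ and $p$. We also treat jobs that load several servers at once, such as circuits in a network. With one amortized move per arrival, we obtain a ratio of $O(p^2)$ against the current optimum, and a ratio of $O(\log n)$ for the peak maximum load against the best offline schedule that never moves a job.*

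## 1 Introduction

In *load balancing with departures* there are $n$ servers and a finite sequence of events, each of which is the arrival or the departure of a job. An arriving job $j$ reveals the load $w_{ij}\in(0,\infty]$ that it would add to each server $i$, and a *reassignment cost* $c_j>0$. The servers with $w_{ij}<\infty$ are its *permissible* servers, and it must be assigned to one of them at once. Nothing is revealed about when it will leave. After any event the algorithm may move jobs, paying $c_j$ each time it moves $j$. The main case is $c_j=1$.

Let $Y(t)$ be the vector of server loads after event $t$ has been handled. Let $\mathrm{OPT}_p(t)$ be the least $L_p$ norm of the load vector over all assignments of the jobs present at that time. An algorithm is *$\alpha$-competitive* if
$$|Y(t)|_p\le \alpha\cdot \mathrm{OPT}_p(t)\qquad\text{for every } t .$$
It has *recourse $r$* if, at every time, it has paid at most $r$ times the total cost of the jobs that have arrived. With unit costs this means $r$ moves per job, amortized.

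For permanent jobs and no moves, the optimal ratio for the maximum load is $\Theta(\log n)$ [3, 8]. Awerbuch, Azar, Grove, Kao, Krishnan and Vitter [4] showed that in the $L_p$ norm the greedy algorithm achieves $O(p)$, however many servers and jobs there are. Caragiannis [12] found the exact deterministic ratio. Moves lead to much better ratios for permanent jobs [15, 17].

Departures of unknown timing force polynomial ratios unless jobs are moved [2, 6], or their durations are predicted [7]. Phillips and Westbrook [18] obtained a ratio of $O(\log n)$ for the maximum load with constant recourse when all finite loads equal 1. Westbrook [19] introduced the comparison with the current optimum. Andrews, Goemans and Zhang [1] handled arbitrary reassignment costs on identical and related servers. For arbitrary loads, and for routing, Awerbuch, Azar, Plotkin and Waarts [5] came within $O(\log n)$ of the peak offline load using $O(\log n)$ moves per job. To our knowledge this number of moves has not been reduced since. Krishnaswamy, Li and Suriyanarayana [17] proved that ratio $\alpha$ for the maximum load needs recourse $N^{\Omega(1/\alpha)}$ on some sequences of $N$ jobs. Bhattacharya, Buchbinder, Levin and Saranurak [9] therefore compare the recourse with that of an offline algorithm, and do not bound it absolutely.

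Does a guarantee that is independent of the size of the system survive departures? The authors of [4] suggested, without proof, that rerouting in the manner of [5] should extend their result to unknown durations. That technique moves a job whenever it can gain a constant factor, so the number of moves grows with the size of the system. We show that neither the ratio nor the number of moves has to grow. Put $\bar p=\min\{p,\,1+\ln n\}$.

**Theorem 1.1** *For $1\le p\le\infty$ there is a deterministic $O(\bar p)$-competitive algorithm with recourse $1$, for arbitrary loads and reassignment costs. Every algorithm whose recourse is bounded by a function of $n$ and $p$ has ratio $\Omega(\bar p)$, even if it is randomized and knows the whole sequence.*

The guarantee holds at each moment. It therefore also holds for the objective proposed in [4], the $L_p$ norm taken over all servers and all time steps. The recourse can be lowered to any $\varepsilon\in(0,1]$ at the price of a factor $O\big((\varepsilon^{-1}\log(2/\varepsilon))^{1-1/p}\big)$ in the ratio. For deterministic algorithms and large $n$, this power of $1/\varepsilon$ is necessary.

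Our second result concerns *vector jobs*, which choose among several load vectors. Routing is the standard example, with the edges of a network as servers and paths as choices.

**Theorem 1.2** *For vector jobs with arbitrary reassignment costs there are deterministic algorithms with recourse $1$ and the following guarantees.*

*(a) The first is $O(\bar p^{\,2})$-competitive in the $L_p$ norm.*

*(b) The second keeps the maximum load within $O(\log n)$ times the peak maximum load of the best offline schedule that never moves a job.*

Part (b) replaces the logarithmic number of reroutings in [5] by a constant. Our bound is amortized, whereas the bound in [5] holds for each job.

Several ingredients have precedents. The comparison of greedy increments with an optimal assignment comes from [4, 12], and the exponential potential from [3, 5]. Grouping items by price per unit cost, retaining deleted items, and rebuilding all levels above a threshold are techniques from dynamic set cover [10, 14]. Letting a job pay only for the jobs that precede it in a ratio order is familiar from coordination mechanisms [13]. Bounding moves by reference to a hidden offline solution goes back at least to Brodal and Fagerberg [11]. What is new here is the way these are combined. Jobs are allowed to overlap in the algorithm's picture of a server, and the two rules that repair the picture each generate less work than they consume.

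In Section 2 we prove the upper bound of Theorem 1.1. In Section 3 we prove the lower bounds, and find that the triangular matrix used in [4] to analyze the greedy algorithm limits every algorithm with bounded recourse. Section 4 proves Theorem 1.2.

## 2 Each Job Loads One Server

It suffices to treat finite $p$. If $p>\bar p$, we run the algorithm with exponent $\bar p$ and lose a factor $e$, since $|X|_p\le|X|_{\bar p}\le e|X|_p$.

Let $f(h)=h^p$. By convexity, $f(s+w)-f(s)$ is nondecreasing in $s$, and for $s,w_j\ge 0$,
$$\sum_j\big(f(s+w_j)-f(s)\big)\le f\Big(s+\sum_j w_j\Big)-f(s). \tag{1}$$
Also, the integral of $f'$ over a subset of $(0,\infty)$ of measure $z$ is at least $f(z)$.

**Example 2.1** Let all costs be 1. Confine one job of load $M\gg n$ to each of the servers $1,\dots,n-1$, and then present $M$ unit jobs that are permissible everywhere. The greedy algorithm puts all the unit jobs on server $n$. When the large jobs leave, $n-1$ departures have caused nearly $M$ jobs to be misplaced. Our algorithm avoids this by hiding large jobs from small ones. $\square$

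### 2.1 Slots, Ghosts and Levels

Fix $K=2^g\ge16$, with $g$ an integer. Round each finite $w_{ij}$ up to the nearest number of the form $c_j2^{d}$ with $d\in\mathbb Z$. Call this exponent $d_{ij}$ the *class* of $j$ on server $i$. Rounding at most doubles the optimum, and from now on $w_{ij}$ is the rounded load.

A *cell* is a triple $(i,d,h)$ consisting of a server, a class and a real *height* $h>0$. Its *level* is
$$2^d f'(h),$$
which is nondecreasing in both $d$ and $h$. An interval of cells of length $z$ in class $d$ has *mass* $z/2^d$.

A job $j$ on server $i$ holds a *slot*, which is an interval $(a,a+w_{ij}]$ of cells in class $d_{ij}$. The mass of the slot is $c_j$. Some cells that belong to no slot are marked as *ghosts*. A cell is *occupied* if it is a ghost or belongs to a slot. Let $S_i(d)$ be the greatest height of an occupied cell of server $i$ whose class is at most $d$, or $0$ if there is none. The current *price* of a permissible server $i$ for job $j$ is
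$$\pi_{ij}=f\big(S_i(d_{ij})+w_{ij}\big)-f\big(S_i(d_{ij})\big).$$

There are two basic operations.

- **Place**$(j)$. Assign $j$ to a permissible server $i$ of least price. Give it a new slot that starts at height $S_i(d_{ij})$, and record its *level* $\rho_j=\pi_{ij}/c_j$.
- **Release**$(j)$. Abolish the slot of $j$ and turn its cells into ghosts.

Note that $\rho_j$ is the average level of the cells in the slot of $j$. Slots in the same class of a server are disjoint, but slots in different classes may share heights.

**Example 2.2** Take $p=2$, unit costs and one server. Jobs with loads $4,1,2$ arrive in this order. Their classes are $2,0,1$, their slots are $(0,4]$, $(0,1]$, $(1,3]$, and their levels are $16,1,8$. The load is $7$, although no occupied cell is higher than $4$. $\square$

### 2.2 The Algorithm

An arriving job is placed, and a departing job is released. The following rules are then applied, in any order, until neither applies.

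**Eviction.** Suppose that $j$ holds a slot in class $d$ of server $i$, and that more than half of its heights, by length, are covered by slots of server $i$ with class at most $d-g$. Then release $j$ and place it again.

**Purge.** Let $\gamma(\lambda)$ be the total mass of the ghosts of level greater than $\lambda$. Let $m(\lambda)$ be the total cost of the jobs of level greater than $\lambda$. Suppose that $\gamma(\lambda)>K\,m(\lambda)$, where $\lambda$ is $0$ or the level of a present job. Then release all jobs of level greater than $\lambda$. Next erase all ghosts of level greater than $\lambda$, including those just created. Finally place the released jobs again, one at a time.

A purge lowers prices. The next lemma shows that it never lowers them far enough to affect the jobs that it leaves alone.

**Lemma 2.1** *The following hold after every operation.*

*(i) For all $i$ and $d$, the heights of the occupied cells of server $i$ with class at most $d$ form the interval $(0,S_i(d)]$.*

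*(ii) If $j$ holds a slot, then $c_j\rho_j\le\pi_{ij}$ for every permissible server $i$.*

*Proof:* Releasing a job does not change the set of occupied cells. Placing a job preserves (i) and can only raise prices, and the placed job satisfies (ii) by the choice of its server. It remains to consider the erasure in a purge at $\lambda$. It removes only cells of level greater than $\lambda$, and every job that still holds a slot has level at most $\lambda$.

For (i), let $(i,d,h)$ be occupied after the erasure, and let $0<h'<h$. We must find an occupied cell at height $h'$ with class at most $d$. If $h$ and $h'$ lie in a common slot of class $d$, we are done. Otherwise there is a cell $(i,d,h_0)$ with $h_0>h'$ and level at most $\lambda$. Indeed, if $(i,d,h)$ is a ghost we may take $h_0=h$. If it lies in a slot, that slot lies above $h'$ and has average level at most $\lambda$. Before the erasure some cell $(i,d',h')$ with $d'\le d$ was occupied. Its level is at most that of $(i,d,h_0)$, so it survives.

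For (ii), let $d=d_{ij}$. There is nothing to prove unless $S_i(d)$ falls, say from $s_0$ to $s<s_0$. In that case, for every $h\in(s,s_0]$, a cell of height $h$ and class at most $d$ was erased. Hence $2^df'(h)>\lambda$ on this interval, and by monotonicity for all $h>s$. The new price satisfies
$$\pi_{ij}=\int_s^{s+w_{ij}}f'(h)\,dh\ \ge\ \frac{w_{ij}\lambda}{2^d}=c_j\lambda\ \ge\ c_j\rho_j. \qquad\square$$

### 2.3 Counting the Moves

Up to any point of the execution, let $C$, $E$ and $R$ be the total costs of the jobs placed on arrival, by evictions and by purges, counted with multiplicity. Let $P=C+E+R$. The algorithm has paid at most $E+R$.

**Lemma 2.2** *We have $R\le P/K$ and $E\le 4P/K$.*

*Proof:* Cells become occupied only through placements, and placing $j$ occupies mass $c_j$. So the total mass ever erased is at most $P$. A purge that places jobs of total cost $m(\lambda)$ erases mass more than $Km(\lambda)$. This proves the first bound.

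Now suppose that $j$ is evicted from a slot $I$ of class $d$. To each slot $I'$ of the same server with class at most $d-g$, charge $2|I\cap I'|/2^d$, where the intersection refers to heights. By the eviction rule, these charges add up to more than $|I|/2^d=c_j$.

Fix a slot $I'$ of class $d'$ and mass $c'$. If $I$ makes a positive charge to $I'$, then $I$ was created first, because otherwise it would have been placed above $I'$. Thus all slots of class $d$ that ever charge $I'$ existed when $I'$ was created. They are therefore disjoint, and each of them charges only once. The total charge to $I'$ is at most
$$\sum_{d\ge d'+g}\frac{2|I'|}{2^d}=\frac{4|I'|}{2^{d'+g}}=\frac{4c'}{K}.$$
The masses of all slots ever created add up to $P$, which proves the second bound. $\square$

It follows that $E+R\le 5(C+E+R)/K$, that is,
$$E+R\le \frac{5C}{K-5}\le\frac{10\,C}{K}. \tag{2}$$

This also shows that the rules stop after each event. Only finitely many jobs have arrived and their costs are positive, so (2) allows only finitely many placements. A purge that places no job uses the largest admissible $\lambda$, and cannot occur twice in a row. With unit costs there are $O(N)$ placements for $N$ arrivals. The ghosts form at most one interval per placement, so the algorithm then uses polynomially many arithmetic operations, including $p$th powers and roots.

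### 2.4 Analysis of the Norm

We isolate a calculation that will be used again in Section 4.

**Lemma 2.3** *Let $S$ and $X$ be nonnegative vectors, and let $A\ge0$ and $\alpha,\beta>0$. If $|S|_p^p\le\alpha A$ and $A\le\beta\big(|S+X|_p^p-|S|_p^p\big)$, then*
$$(\alpha A)^{1/p}\le p(\alpha\beta+1)\,|X|_p .$$

*Proof:* Put $s=(\alpha A)^{1/p}\ge|S|_p$ and $x=|X|_p$. The triangle inequality and convexity give
$$\frac{s^p}{\alpha\beta}\le(|S|_p+x)^p-|S|_p^p\le(s+x)^p-s^p .$$
Therefore
$$x\ge s\left(\Big(1+\frac1{\alpha\beta}\Big)^{1/p}-1\right)\ge\frac sp\ln\Big(1+\frac1{\alpha\beta}\Big)\ge\frac{s}{p(\alpha\beta+1)}.\qquad\square$$

Consider a moment at which neither rule applies. Let $S_i=\max_dS_i(d)$, and let $X$ and $Y$ be the rounded load vectors of an optimal assignment and of the algorithm. Define
$$A=\sum_j c_j\rho_j ,$$
where $j$ ranges over the present jobs. Equivalently, $A$ is the sum over all slots of the integral of $f'$ on the slot.

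**Lemma 2.4** *We have $A^{1/p}\le 2pK^{1-1/p}|X|_p$.*

*Proof:* Let $B$ be the integral of $f'$ over the ghosts, summed over servers and classes. This is the integral of level with respect to mass, so
$$B=\int_0^\infty\gamma(\lambda)\,d\lambda,\qquad A=\int_0^\infty m(\lambda)\,d\lambda .$$
For any $\lambda\ge0$, let $\lambda'\le\lambda$ be the largest value that is $0$ or the level of a job. No purge applies, so
$$\gamma(\lambda)\le\gamma(\lambda')\le Km(\lambda')=Km(\lambda).$$
Hence $B\le KA$. By Lemma 2.1(i), every height in $(0,S_i]$ is occupied in some class of server $i$. Thus
$$|S|_p^p\le A+B\le(K+1)A .$$

Next apply Lemma 2.1(ii) to each job and its server in the optimal assignment. Using $S_i(d)\le S_i$ and (1), we obtain
$$A\le\sum_i\big(f(S_i+X_i)-f(S_i)\big)=|S+X|_p^p-|S|_p^p .$$
Lemma 2.3 now gives $((K+1)A)^{1/p}\le p(K+2)|X|_p$, which implies the claim. $\square$

**Lemma 2.5** *We have $|Y|_p\le 2g^{1-1/p}A^{1/p}$.*

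*Proof:* Call a height in a slot of class $d$ *exposed* if no slot of the same server with class at most $d-g$ covers it. No eviction applies, so at least half of every slot is exposed.

For a residue $b$ modulo $g$, let $Y_{ib}$ be the total length of the slots of server $i$ whose class is congruent to $b$. The exposed parts of these slots are pairwise disjoint sets of heights, of total measure at least $Y_{ib}/2$. The integral of $f'$ over them is therefore at least $(Y_{ib}/2)^p$. Hence $\sum_{i,b}(Y_{ib}/2)^p\le A$. Finally, $Y_i^p\le g^{p-1}\sum_bY_{ib}^p$ by convexity. $\square$

**Theorem 2.1** *The algorithm has recourse $10/K$ and is $8p\,(K\log_2K)^{1-1/p}$-competitive in the $L_p$ norm.*

*Proof:* The recourse is given by (2). For the ratio, combine Lemmas 2.4 and 2.5 with the factor 2 lost in rounding. $\square$

The choice $K=16$ proves the upper bound in Theorem 1.1. Taking for $K$ the least power of two that is at least $10/\varepsilon$ gives the tradeoff stated after it.

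**Remark 2.1** *The moves can be kept from concentrating on a few jobs.* Start from unit costs, take $K=32$, and double the cost of a job each time it is placed again. This lowers its classes by one and preserves its rounded loads. If $E$ and $R$ count costs before doubling, the lemmas still hold, now with $P=C+2(E+R)$. Hence $P\le 3C/2$. A job that is moved $k$ times contributes at least $2^k$ to $P$. So at most a $\frac32\,2^{-k}$ fraction of the jobs are moved $k$ or more times.

## 3 Lower Bound

In this section all costs are 1, and each job has the same load on all of its permissible servers. As in [4], let $G$ be the $n\times n$ matrix with $G(i,k)=1/k$ for $i\le k$ and $G(i,k)=0$ otherwise. Let $\|G\|_p$ be its operator norm. The next theorem is an $L_p$ counterpart of the lower bound in [17]. The number of jobs that it uses grows with $r$.

**Theorem 3.1** *For all $n$, $p$ and $r<\infty$, every algorithm with recourse $r$ has competitive ratio at least $\|G\|_p$. This holds even if the algorithm knows the sequence in advance. It also holds for randomized algorithms, with load and recourse measured in expectation.*

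*Proof:* Fix a positive vector $X=(x_1,\dots,x_n)$ and a large integer $L$. We define a sequence $\sigma(U)$ for every set $U$ of servers. The sequence $\sigma(\emptyset)$ has no events and marks a *checkpoint*. For $|U|=k\ge1$, the sequence $\sigma(U)$ has three parts.

1. A *$k$-batch* of $N_k$ jobs arrives. Each has load $x_k/N_k$ and permissible set $U$.
2. There are $L$ *rounds*. Each round runs $\sigma(U\setminus\{u\})$ once for every $u\in U$.
3. The batch departs.

The input is $\sigma(\{1,\dots,n\})$. It contains $B_k=\prod_{l=k+1}^n(Ll)$ different $k$-batches. We set $N_k=B_1/B_k$, which is an integer. The input then has $nB_1$ jobs, so there are at most $rnB_1$ moves.

A checkpoint is specified by choosing, for $k=n,\dots,1$, a round of the current $k$-batch and a server $u_k$ to remove. The $k$-batch present at that checkpoint has permissible set $\{u_1,\dots,u_k\}$. Assigning it to $u_k$, for every $k$, gives norm $|X|_p$. At any other time the present jobs form a subset of those at some checkpoint. So $\mathrm{OPT}_p(t)\le|X|_p$ throughout.

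Fix a schedule and choose a checkpoint uniformly at random. Condition on its $k$-batch and on the round of that batch in which it lies. This determines how the batch is assigned at the start of the round. Meanwhile $(u_1,\dots,u_k)$ is still a uniformly random ordering of the permissible set. For $i\le k$, the expected load of the batch on $u_i$ at the start of the round is therefore $x_k/k$.

There are $B_kL$ equally likely pairs of a $k$-batch and a round. So the expected load of the batch that is moved during the chosen round is at most
$$\frac{x_k}{N_k}\cdot\frac{rnB_1}{B_kL}=\frac{rn\,x_k}{L}.$$
Summing over $k\ge i$ shows that the expected load of $u_i$ at the checkpoint is at least $(GX)_i-rn|X|_1/L$. The norm is symmetric, monotone and convex, so
$$\mathbb E\,|Y|_p\ \ge\ |GX|_p-\frac{rn^2|X|_1}{L}.$$
The same calculation applies when the expectation includes the coins of the algorithm. Some checkpoint attains the average. Let $L\to\infty$ and take the supremum over $X$. $\square$

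To estimate $\|G\|_p$, let $X$ be the all-ones vector and put $q=\min\{p,\ln n\}$. For $i\le ne^{-q}$ we have $(GX)_i\ge\ln(n/i)\ge q$. There are at least $ne^{-q}/2$ such indices, so
$$\|G\|_p\ge q\,(e^{-q}/2)^{1/p}\ge \frac{q}{2e}.$$
Since every ratio is at least 1, this completes the proof of Theorem 1.1.

**Remark 3.1** *For fixed $1<p<\infty$, the lower bound tends to $p$ as $n\to\infty$.* Indeed, $G^{\mathrm T}$ is the averaging matrix. By Hardy's inequality and the sharpness of its constant [16, Theorem 326], its norm for the conjugate exponent $p/(p-1)$ tends to $p$.

**Theorem 3.2** *Let $0<\varepsilon\le1/2$ and $k=\lfloor1/(2\varepsilon)\rfloor\le n$. Every deterministic online algorithm with recourse $\varepsilon$ has ratio at least $k^{1-1/p}/2$.*

*Proof:* Present $k^2$ unit jobs, all permissible on the same $k$ servers. Some server then holds at least $k$ of them. Keep $k$ of these and let all other jobs depart. The algorithm makes at most $\varepsilon k^2\le k/2$ moves, so that server retains load at least $k/2$. The optimum is $k^{1/p}$. $\square$

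## 4 Generalized Load Balancing

A vector job $j$ comes with a finite nonempty set $V_j$ of nonzero vectors in $\mathbb R_{\ge0}^n$. The algorithm picks one of them and adds it to the load vector. Changing the choice costs $c_j$. A job can now be large on one server and small on another, so we organize the jobs by level alone.

As before, $C$ is the total cost of the arrivals, and $E$ and $R$ are the costs of the placements made by the first and second repair rules. We write $P=C+E+R$. In both algorithms we prove $E+R\le P/2$. This gives $E+R\le C$, which is recourse 1.

### 4.1 The $L_p$ norm

Let $p$ be finite and put $F(Y)=|Y|_p^p$. Each placement creates a *record*. A record has a cost, an integer level, and an interval of heights, possibly empty, on each server. It is *live* until its job departs or is placed again. After that it is a ghost, unless it has been erased. Let $H_i(k)$ be the top of the highest interval on server $i$ among the records of level at most $k$, or $0$ if there is none.

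To place $j$, find the least integer $k$ for which some $v\in V_j$ satisfies
$$F(H(k)+v)-F(H(k))\le c_j2^k .$$
A least such $k$ exists because the left side is bounded above and is at least $F(v)>0$. Choose $v$, and create a record of cost $c_j$ and level $k_j=k$ with intervals $(H_i(k),H_i(k)+v_i]$.

For two records $j$ and $s$, let $\omega(j,s)$ be the integral of $f'$ over the intersection of their intervals, summed over the servers. After each event the following rules are applied until neither applies.

**Eviction.** If a live record $j$ satisfies
$$\sum_{s\text{ live},\ k_s<k_j}2^{(k_j-k_s)/2}\,\omega(j,s)>8\,c_j2^{k_j},$$
make it a ghost and place its job again.

**Purge.** Suppose that, among the records of level at least $k$, the ghosts have more than 8 times the total cost of the live records. Erase all these records, and place the jobs of the live ones again.

**Theorem 4.1** *This algorithm has recourse $1$ and is $76p^2$-competitive in the $L_p$ norm.*

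*Proof:* Three facts hold throughout the execution.

1. Intervals of records of the same level are disjoint on each server.
2. The records of level at most $k$ cover $(0,H_i(k)]$ on server $i$.
3. If $j$ is live and $v\in V_j$, then $F(H(k_j-1)+v)-F(H(k_j-1))>c_j2^{k_j-1}$.

A placement preserves these facts, by the minimality of $k_j$ and because it only raises $H$. A purge at $k$ preserves them because it leaves the levels below $k$ unchanged and removes all others.

We first count the moves. A record is erased at most once, so $R\le P/8$. When $j$ is evicted, charge $\frac18 2^{-(k_j+k_s)/2}\omega(j,s)$ to each record $s$ in the sum. These charges exceed $c_j$ in total.

If $\omega(j,s)>0$ and $k_s<k_j$, then $j$ was created before $s$. Hence the records of a given level that charge $s$ existed together and are disjoint. Their values $\omega(j,s)$ add up to at most the integral of $f'$ over $s$, which is at most $c_s2^{k_s}$. So $s$ is charged at most
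$$\frac{c_s}8\sum_{l\ge1}2^{-l/2}\le\frac{3c_s}8 .$$
Thus $E\le3P/8$ and $E+R\le P/2$. The rules stop, since there are finitely many placements and every purge erases a record.

Now suppose that neither rule applies. Let $A=\sum_{j\text{ live}}c_j2^{k_j}$, and let $H$ be the value of $H(k)$ for large $k$. Multiply the negation of the purge condition at $k$ by $2^{k-1}$ and sum over $k\in\mathbb Z$. This shows that the sum of $c_s2^{k_s}$ over the ghosts is at most $8A$. Fact 2 then gives $F(H)\le9A$. If $X$ is an optimal load vector, Fact 3 and (1) give $A\le2(F(H+X)-F(H))$. By Lemma 2.3,
$$(9A)^{1/p}\le19p\,|X|_p. \tag{3}$$

Let $D_i(h)$ be the number of live intervals on server $i$ that contain $h$. Their levels are distinct, so the highest and lowest of them differ by at least $D_i(h)-1$. Consider
$$J=\sum_i\int_{\{h:\,D_i(h)\ge1\}}2^{(D_i(h)-1)/2}f'(h)\,dh .$$
The heights with $D_i(h)=1$ contribute at most $A$. The others contribute at most the sum of the left sides of all eviction conditions, which is at most $8A$. So $J\le9A$.

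Let $Z_d$ be the vector whose $i$th entry is the measure of $\{h:D_i(h)\ge d\}$. Then $2^{(d-1)/2}|Z_d|_p^p\le J$, and the load vector is $Y=\sum_{d\ge1}Z_d$. Therefore
$$|Y|_p\le\frac{J^{1/p}}{1-2^{-1/(2p)}}\le4p\,(9A)^{1/p}.$$
Together with (3), this proves the theorem. $\square$

Running the algorithm with exponent $\bar p$ proves Theorem 1.2(a).

### 4.2 The maximum load

An offline schedule without moves picks one vector $x_j\in V_j$ for each job. Let $\Lambda^*(t)$ be the least possible peak, over the first $t$ events, of the maximum load of such a schedule.

**Theorem 4.2** *There is a deterministic algorithm for vector jobs with recourse $1$ whose maximum load at every time $t$ is at most $2400\ln(2n)\,\Lambda^*(t)$.*

We first assume that $\Lambda^*\le1$ is known, and discard every vector with an entry greater than 1. Put $\eta=1/600$ and $\Phi(Y)=\sum_ie^{\eta Y_i}$. There are no ghosts in this algorithm. Each present job has a chosen vector $v_j$ and an integer level $k_j$. Let $Y^k$ be the sum of the vectors of the jobs of level at most $k$, and define
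$$\Psi=\sum_{k\in\mathbb Z}2^{-k}\big(\Phi(Y^k)-n\big),\qquad Q_i(k)=\sum_{l\ge k}2^{-l}e^{\eta Y_i^l}.$$
Both series converge. Adding a vector $v$ at level $k$ increases $\Psi$ by
$$\Delta_k(v)=\sum_i\big(e^{\eta v_i}-1\big)Q_i(k)\le2\eta\,\langle v,Q(k)\rangle. \tag{4}$$

To place $j$, find the least $k$ for which some $v\in V_j$ has $\Delta_k(v)\le c_j$. It exists because $\Delta_k(v)$ tends to $0$ as $k\to\infty$ and to infinity as $k\to-\infty$. Set $k_j=k$ and $v_j=v$, and give this placement a *clock* that reads $0$. In a network, the search for $v$ is a shortest path computation.

A departing job is simply removed. After each event the following rules are applied until neither applies.

**Rule 1.** If removing a job $j$ would lower $\Psi$ by more than $4c_j$, remove it and place it again.

**Rule 2.** If Rule 1 does not apply and $\Phi(Y)>2n$, advance all clocks together, the clock of $j$ at speed $2^{k_j}$, until one of them reads $1$. Remove one job whose clock reads $1$, and place it again.

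When the rules stop, $\Phi(Y)\le2n$, so the maximum load is at most $600\ln(2n)$.

**Lemma 4.1** *If $\Lambda^*\le1$, then $E+R\le P/2$ at every point of the execution.*

*Proof:* The potential $\Psi$ starts at $0$ and is nonnegative. It increases only at placements, by at most $P$ in all. Hence its total decrease is at most $P$, and $E\le P/4$.

Fix offline vectors $x_j$ whose sum over the present jobs never has an entry greater than 1. They are used only in the analysis. By (4) and the minimality of $k_j$, just after $j$ is placed we have
$$2\eta\,\langle x_j,Q(k_j-1)\rangle>c_j. \tag{5}$$
The left side falls only when some job is removed. Call the sum of its decreases the *damage* to this placement of $j$. Call the placement *spoiled* once its damage reaches $c_j/2$.

Consider one removal, and let $\delta_i$ be the resulting decrease of the $i$th server's share of $\Psi$. Every $Q_i(k)$ falls by at most $\delta_i$. The damage to all remaining jobs is thus at most
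$$2\eta\sum_j\langle x_j,\delta\rangle\le2\eta\sum_i\delta_i ,$$
which is $2\eta$ times the decrease of $\Psi$. The total damage is therefore at most $2\eta P$. So the spoiled placements have total cost at most $4\eta P$.

We claim that while the clocks advance, the unspoiled placements account for at most a $128\eta$ fraction of $A=\sum_jc_j2^{k_j}$. Note that $Q_i(k-1)\le4\cdot2^{-k}e^{\eta Y_i}$. By (5), an unspoiled placement satisfies
$$c_j2^{k_j}\le16\eta\sum_i(x_j)_i\,e^{\eta Y_i}.$$
These terms add up to at most $16\eta\,\Phi(Y)$.

To bound $A$ from below, add the jobs one at a time in order of level. Convexity gives the first inequality in
$$\Phi(Y)-n\le\sum_j\big(\Phi(Y^{k_j})-\Phi(Y^{k_j}-v_j)\big)\le\sum_j4c_j2^{k_j}=4A .$$
The second holds because Rule 1 does not apply. Since $\Phi(Y)>2n$, we get $\Phi(Y)\le8A$, and the claim follows.

Weight the clock of each placement by its cost. The weighted sum of all clocks grows at rate $A$. Its total growth is at most $P$, because no clock passes $1$. By the claim, at most $128\eta P$ of this growth occurs on placements that are unspoiled at the time.

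A placement ended by Rule 2 is either spoiled, or has run its whole clock while unspoiled. Consequently
$$R\le4\eta P+128\eta P\le P/4. \qquad\square$$

*Proof of Theorem 4.2:* We keep a guess $\Lambda$, initially $\min_{v\in V_1}|v|_\infty\le\Lambda^*(1)$. Each guess has its own copy of the algorithm, with loads divided by $\Lambda$. That copy handles only the jobs that are given to it while the guess is current.

The response to each event is simulated before it is carried out. The copy *fails* if the new job has no vector with entries at most $\Lambda$, or if the simulation reaches $E+R>C$ for that copy. Each move costs at least the least cost seen so far, so the simulation either finishes or fails. By Lemma 4.1, a failure at time $t$ implies $\Lambda<\Lambda^*(t)$.

On failure we discard the simulated moves. The copy's earlier jobs stay where they were until they depart. We then double $\Lambda$ and offer the arriving job, if there is one, to a new copy.

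Every copy pays at most the total cost of its own jobs, so the recourse is 1. The jobs of the copy with guess $\Lambda$ put load at most $600\ln(2n)\,\Lambda$ on each server. The current guess is at most $2\Lambda^*(t)$, so all guesses add up to at most $4\Lambda^*(t)$. $\square$

This proves Theorem 1.2(b).

## 5 Conclusions

We have shown that the $O(p)$ guarantee for load balancing in the $L_p$ norm survives arbitrary departures, at the cost of one amortized move per job. It holds at every moment against the best assignment of the jobs then present. No number of moves per job that depends only on $n$ and $p$ improves it by more than a constant factor. For routing, a constant amortized number of reroutings suffices to stay within $O(\log n)$ of the peak load of the best schedule without rerouting.

Two questions are not settled here. First, our bounds on moves are amortized, and one event may trigger many moves. We do not know whether Theorem 1.1 holds with a constant number of moves per event. Second, for vector jobs measured against the current optimum with constant recourse, our bounds leave the ratio between $\Omega(\bar p)$ and $O(\bar p^{\,2})$.
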